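# Data Reuse in High Dimensions: Optimal Tracking of Recurring Models in Polynomial Time

Claude

*Autonomous unpublished manuscript*

## Abstract

We study online tracking of a $d$-dimensional parameter that changes $S$ times in $T$ rounds while taking only $M$ distinct values. Existing polynomial-time guarantees pay for the dimension at every change, even when the new value has been seen many times. We introduce Learned-Compatibility Reuse (LCR), a polynomial-time algorithm for smooth, strongly convex learning problems that learns from the stream how to recognize reusable data. It needs no separation between the values, no spacing between changes, and no knowledge of $S$ or $M$. Whenever $S$ and $T/S$ exceed a fixed polynomial in $M$, its cumulative Euclidean error at noise level $\sigma$ is
$$\widetilde O\Big(\sigma\sqrt{T\big(S+Md+M\sqrt{dS}\big)}\Big).$$
The first two terms are information-theoretically necessary. A polynomial improvement on the third, where it dominates, would cluster Gaussian mixtures below their conjectured computational threshold. In particular, once $S\ge M^2d$, tracking $M$ unknown models in $d$ dimensions costs no more, up to logarithms, than tracking a scalar that flips between two known values.

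## 1 Introduction

### 1.1 Background and Overview

When an environment returns to an earlier regime, old observations become informative again. Gafni, Iyengar and Zeevi (2026a) quantified this benefit for a scalar mean that switches among $M$ separated values at hidden times. Their Exposure-Capped Reuse (ECR) algorithm has cumulative error $\widetilde O(\sqrt{MT}+S\sqrt M)$, compared with $\sqrt{ST}$ for restarting after every change. Reuse should matter most when relearning is expensive, that is, when the model has many parameters.

**The high-dimensional reuse problem.** We consider a stream whose risk minimizer $\mu_t\in\mathbb R^d$ moves among $M$ recurring values, called *classes*. A learner that is told the change points and restarts at each one incurs error of order $\sigma\sqrt{dST}$. A learner that is also told the class labels can pool its data and incurs $\sigma\sqrt{MdT}$. Following Gafni et al., we call these the *no-reuse* and *perfect-reuse* benchmarks.

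**The cost of recognition.** Before reusing data, the learner must recognize the current class. ECR compares sample means, which takes order $d$ observations in $\mathbb R^d$. Its vector extension (Gafni et al., 2026a) therefore has the bound $\widetilde O(\sqrt{MdT}+\sqrt M\,dS)$ for fixed noise and separation. Recognizing an old class then takes about as long as learning a new one.

**The role of computation.** Aggregating over all labelings of the rounds would charge only a logarithm per change, but there are about $(MT)^S$ labelings. The question is whether an efficient learner can pool many short segments, each of which is too short to be matched with another on its own.

### 1.2 Main contributions

**A cost per change that is free of $d$ and $M$.** LCR (Alg. 1) attains the bound in the abstract for all $M^{16}\le S\le T/M^{10}$ (Th. 4.1). For Gaussian mean tracking, the upper restriction on $S$ is not needed. For example, take $d=T^{1/3}$, $S=T^{2/3}$ and $M\le T^{1/30}$. The no-reuse benchmark and the ECR bound are then at least linear in $T$, while LCR attains the optimal rate $\widetilde O(T^{5/6})$.

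With a known separation and fixed $M$, a refinement attains the perfect-reuse rate for $S$ up to $\sqrt{dT}$ (Th. 4.3). The ECR bound gives this only up to $\sqrt{T/d}$.

**A learned compatibility test.** Our test compares two blocks of data through compressed tensor powers of their difference. It is trained on the stream, so it must tolerate blocks that straddle change points. These can outnumber the blocks of any single class, and their means need not recur. A screening statistic limits their influence on training (Prop. 3.2). A peeling argument then recovers classes that occupy only about $\sqrt n$ of $n$ blocks (Prop. 3.3). This square root is what produces a $\sqrt T$ learning cost.

**Lower bounds.** The minimax error is $\Omega(\sigma\sqrt{T(S+Md)})$ (Th. 4.4). In the range above, LCR is therefore minimax optimal up to logarithms when $S\le d$ or $S\ge M^2d$. In between, a reduction ties the remaining term to Gaussian clustering (Prop. 4.5).

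### 1.3 Related literature

**Online learning with memory.** Bousquet and Warmuth (2002) and Zheng et al. (2019) give efficient algorithms for comparators that recur within a finite set of experts. Discretizing $\mathbb R^d$ makes that set exponentially large. Assos, Brahmbhatt and Hazan (2026) study recurring comparators in adversarial online convex optimization. Their polynomial-time bound is $\widetilde O(dS)$, and they ask what efficient algorithms can achieve. We address the stochastic counterpart under Euclidean error. Tracking without recurrence is treated by Gafni et al. (2026b).

**Mixtures and small batches.** The iterated compression of tensor powers, and its application to differences of samples, is due to Liu and Li (2022). Diakonikolas and Kane (2024) generalized it; see also Do and Dao (2026). For mixed regression with known batch boundaries, Kong et al. (2020a) and Jain et al. (2023) use batches of size about $\sqrt M$. Sum-of-squares methods reach polylogarithmic batches in quasi-polynomial time (Kong et al., 2020b; Diakonikolas et al., 2025).

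We borrow cross-moment dimension reduction from Kong et al. (2020a). The idea of iterating gradient steps while pruning candidates comes from Jain et al. and Diakonikolas et al. Our selection rule follows Lepski (1991); see Mazzetto and Upfal (2023) for such rules under drift. The mixture results above are offline and do not involve hidden boundaries.

## 2 Problem formulation

Let $\mathcal W\subset\mathbb R^d$ be closed and convex with diameter at most $D$. Let $\ell(w,x)$ be a loss that is continuously differentiable in $w$. There are $M$ twice continuously differentiable risk functions with
$$I\preceq\nabla^2f_m\preceq\kappa I\ \text{ on }\mathcal W,\qquad \nabla f_m(\theta^{(m)})=0,\qquad\theta^{(m)}\in\mathcal W.$$
A deterministic class sequence $c_1,\dots,c_T\in[M]$ changes at most $S$ times, where $1\le S<T$ and $M\le T$. The target is $\mu_t=\theta^{(c_t)}$.

The observations $X_t$ are independent. Their gradient noise $\xi_t(w)=\nabla\ell(w,X_t)-\nabla f_{c_t}(w)$ is sub-Gaussian with proxy $\sigma^2$:
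$$\mathbb E\,e^{\langle v,\xi_t(w)\rangle}\le e^{\sigma^2\|v\|^2/2}\qquad\text{for all }v\in\mathbb R^d,\ w\in\mathcal W.$$
We assume $\kappa D\le\sigma$, which can be arranged by enlarging $\sigma$. The noise laws are otherwise unknown and may vary with $t$.

Before seeing $X_t$, the learner predicts $\widehat\mu_t\in\mathcal W$. Its regret is
$$R_T=\mathbb E\sum_{t=1}^T\|\widehat\mu_t-\mu_t\|.$$
The learner knows only $\ell,\mathcal W,\sigma,\kappa$ and $T$. Doubling removes the need to know $T$.

**Illustrative examples.** The loss $\frac12\|w-x\|^2$ gives vector mean tracking, with $\kappa=1$. We call the special case $X_t\sim\mathcal N(\mu_t,\sigma^2I)$ the *Gaussian model*. Regularized logistic regression with sub-Gaussian features is another example. There, both the feature law and the label law may depend on the class.

**Conventions.** Put $L=\lceil\log(e\kappa T)\rceil$. The letter $C$ denotes a sufficiently large universal constant that may change between occurrences. The notation $\widetilde O$ hides factors polynomial in $\kappa$ and $L$. Running time counts arithmetic operations. Eigendecomposition, projection onto $\mathcal W$, and evaluation of $\ell$ and $\nabla\ell$ are polynomial-time primitives.

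## 3 The Learned-Compatibility Reuse (LCR) Algorithm

LCR builds a dictionary of candidate parameters from past data. It then uses recent observations to select from the dictionary. Selection costs only the logarithm of the dictionary size, so the main task is to make the dictionary contain accurate candidates.

### 3.1 Streams and views

Group the rounds into triples, assuming for simplicity that $3$ divides $T$. The three rounds of a triple go to the *learning*, *decision* and *estimation* streams, in that order. The last stream is used only in Theorem 4.3. Predictions are updated between triples.

Fix an odd integer $r=\Theta(L)$ with a large constant. Let $q=O(L^4)$ be the number of views consumed by the procedure of Section 3.3.

At *scale* $b$, a *part* is a run of $qb$ consecutive learning observations. Cut it into $b$ slots of length $q$. In each slot, assign the observations to the indices $1,\dots,q$ by an independent uniform cyclic shift. The $k$th *view* of the part at a base point $w$ is
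$$Y_k=\frac1{b\,u_b}\sum_{t\text{ assigned to }k}\nabla\ell(w,X_t),\qquad u_b=C\sigma\sqrt{L/b}.\tag{1}$$
Taking one part from each of $n$ disjoint blocks of the stream leads to the following model (App. A.4).

**Definition 3.1 (View model).** There are $n\le T$ blocks and vectors $g_1,\dots,g_M$. Block $i$ has a deterministic latent vector $\nu_i$ and views $Y_{i,1},\dots,Y_{i,q}$.

1. All views are independent, and each centered view is sub-Gaussian with proxy $1/4$.
2. Each $\mathbb EY_{i,k}$ lies in the span of $g_1,\dots,g_M$, and $\|\mathbb EY_{i,k}-\nu_i\|\le\zeta_i\le1/4$.
3. All but at most $S$ blocks are *pure*. A pure block has a class $m$, with $\nu_i=g_m$ and $\zeta_i=0$.

The other blocks are *contaminated*. We write $Z=\sum_i\zeta_i$ and
$$\Lambda=S/M^2+M^6\sqrt n+M^3Z.$$

The next two procedures take $M$ as an input. LCR runs them with every dyadic guess.

### 3.2 Compatibility test

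The test receives a set $V$ of blocks whose views lie in $\mathbb R^p$ with $p\le M$. For a pair $e=\{i,j\}\subset V$ with $i<j$, put $x_e=\nu_j-\nu_i$. The views of $e$ are the differences $Y_{j,k}-Y_{i,k}$. A view is *fresh* if its index $k$ was not used in an earlier step. All pairs use the same indices.

Set $h=\lceil\log_2M\rceil+1$, $\rho_s=8\cdot16^s$ and $A_1=I_p$. At level $s$, the matrix $A_s$ acts on $(\mathbb R^p)^{\otimes s}$ and has at most $M^6$ rows, which are orthonormal. With $Q(y)=I+yy^\top$, define
$$\begin{aligned}
\psi_s(y_1,\dots,y_s)&=A_s(y_1\otimes\cdots\otimes y_s),\\
F_s(y_1,\dots,y_s)&=A_s\big(Q(y_1)\otimes\cdots\otimes Q(y_s)\big)A_s^\top,\\
G_s(y_1,\dots,y_{2s})&=\operatorname{tr}\big[F_s(y_1,\dots,y_s)\,F_s(y_{s+1},\dots,y_{2s})\big].
\end{aligned}$$
We write $\psi_s(x)$, $F_s(x)$ and $G_s(x)$ when all arguments equal $x$.

For $s=1,\dots,h$, perform three steps.

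1. **Screen.** For each pair $e$, let $\widehat G_s(e)$ be the median of $r$ evaluations of $G_s$, each on $2s$ fresh views of $e$. Put $\mathcal T_s=\{e:\widehat G_s(e)\le\rho_s^3M^6\}$.
2. **Train.** Let $\Psi_e$ and $\Psi_e'$ be two evaluations of $\psi_s$, each on $s$ fresh views of $e$. Let $\widehat H_s$ be the symmetric part of $\sum_{e\in\mathcal T_s}\Psi_e\Psi_e'^\top$.
3. **Compress.** Let the rows of $\Pi_s$ be the top $M^5$ orthonormal eigenvectors of $\widehat H_s$, or all of them if there are fewer. Put $A_{s+1}=(\Pi_sA_s)\otimes I_p$.

A pair is *compatible* if $\widehat G_s(e)\le\rho_sM^6$ at every level. The set $\mathcal C_i$ consists of $i$ and the blocks compatible with it.

**Proposition 3.2 (Compatibility guarantees).** *In the view model, the following hold with probability at least $1-1/(200L)$.*

*(i) Acceptance: blocks of $V$ with equal latent vectors are compatible.*

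*(ii) Bias: if $i\in V$ is pure and its class has $k$ pure blocks in $V$, then*
$$\Big\|\frac1{|\mathcal C_i|}\sum_{j\in\mathcal C_i}\nu_j-\nu_i\Big\|\le64+\frac{CL\Lambda\,|V|}{k\,|\mathcal C_i|}.$$

The test may accept some distant blocks. Part (ii) bounds their average displacement, which is all that matters when they are pooled.

### 3.3 Recovering rare classes

The bias bound is useful when $\mathcal C_i$ is a sizable fraction of $V$. The procedure **Decode** reaches rare classes by removing frequent ones first.

1. Put $p=\min\{M,d\}$. Let the rows of $P$ be the top $p$ orthonormal eigenvectors of the symmetric part of $\sum_iY_{i,1}Y_{i,2}^\top$. Multiply all remaining views by $P$, and set $V=[n]$.
2. Repeat the following $J=\lceil\log_4T\rceil+1$ times.
   - Run the compatibility test on $V$. Call $i$ *heavy* if $|\mathcal C_i|\ge|V|/(4M)$.
   - For each heavy $i$, average one fresh view over $\mathcal C_i$, and output $P^\top$ times this average.
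   - Remove the heavy blocks from $V$.

Decode outputs at most $n$ vectors and uses $O(Jh^2r)=O(L^4)$ views per block.

**Proposition 3.3 (Recovery).** *Suppose that class $m$ has $k$ pure blocks, where*
$$k\ge CL\big(S/M+M^7\sqrt n+M^4Z\big).\tag{2}$$
*With probability at least $0.9$, Decode outputs a vector within $C\chi$ of $g_m$, where*
$$\chi=1+\sqrt{(\sqrt{dn}+d)/k}.$$

### 3.4 Dictionary and prediction

**Selection.** Put $\beta_j=C\sigma\sqrt{L/j}$. Consider a finite list of points and a sequence of observations. A point $w$ *survives* $a$ observations if, for every $j\le a$ and every $w'$ in the list,
$$\frac1j\sum_{\text{last }j\text{ observations}}\big(\ell(w,X_t)-\ell(w',X_t)\big)\le\beta_j\|w-w'\|.$$
The rule **Select** returns a point that survives longest.

**Learning.** A *block* at scale $b$ consists of $\lceil6\kappa L\rceil$ stages of $r+1$ parts each. Its length is $T_b=\widetilde O(b)$. Given $n$ blocks, the procedure **Learn** starts from a list containing one point of $\mathcal W$. Each stage updates the list using only that stage's parts.

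1. For each $w$ in the list and each of the first $r$ parts, run Decode on the views (1) of that part in the $n$ blocks. Every output $g$ gives a candidate $\operatorname{Proj}_{\mathcal W}(w-u_bg/(2\kappa))$.
2. Each block applies Select to all the candidates, using its last part. The at most $n$ selected points form the new list.

> **Algorithm 1: Learned-Compatibility Reuse (LCR)**
>
> 1. Initialize the dictionary with one point of $\mathcal W$.
> 2. For each power of two $b\le T$, cut the learning stream into consecutive blocks of length $T_b$.
> 3. When a block of scale $b$ is completed, run Learn on all completed blocks of that scale. Do this once for each power of two below $2T$ as the guess for $M$. Add the final lists to the dictionary.
> 4. Before each triple, apply Select to the dictionary, using the past decision stream. Predict the selected point throughout the triple.

**Computational complexity.** No high-order tensor is formed explicitly. We have $\psi_{s+1}=(\Pi_s\psi_s)\otimes y_{s+1}$ and $F_{s+1}=(\Pi_sF_s\Pi_s^\top)\otimes Q(y_{s+1})$, and these objects have at most $(2T)^6$ rows. LCR therefore runs in time polynomial in $T$, $d$ and $\kappa$.

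**The Gaussian variant.** In the Gaussian model, let $\bar X$ be the average of a part. Draw independent $\gamma_1,\dots,\gamma_q\sim\mathcal N(0,\sigma^2I/b)$, with average $\bar\gamma$. By the standard covariance calculation, the vectors
$$\bar X+\gamma_k-\bar\gamma,\quad k\le q,\qquad\text{are i.i.d. }\mathcal N(\mathbb E\bar X,\sigma^2I/b).\tag{3}$$
Replacing (1) by $Y_k=(w-\bar X-\gamma_k+\bar\gamma)/u_b$ gives $Z=0$.

## 4 Regret analysis

### 4.1 Upper bound

**Theorem 4.1 (Regret of LCR).** *Let $\bar S=S+M^{16}+M^{10}S^2/T$. In every environment of Section 2,*
$$R_T(\mathrm{LCR})=\widetilde O\Big(\sigma\sqrt{T\big(\bar S+Md+M\sqrt{d\bar S}\big)}\Big).$$
*The Gaussian variant satisfies the same bound with $\bar S=S+M^{16}$.*

**Corollary 4.2 (Optimal regimes).** *Suppose that $M^{16}\le S\le T/M^{10}$.*

*(i) If $S\le d$, then $R_T(\mathrm{LCR})=\widetilde O(\sigma\sqrt{MdT})$.*

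*(ii) If $S\ge M^2d$, then $R_T(\mathrm{LCR})=\widetilde O(\sigma\sqrt{ST})$.*

For separated classes, $\sqrt{ST}$ can be replaced by a term linear in $S$. For $\omega\ge1$, put
$$B_\omega=\sigma\sqrt{MdT}+\sigma M\sqrt{dT/\omega}+\sqrt\omega\,\big(\sigma M^8\sqrt T+M^5DS\big).$$
For the Gaussian variant, omit the term $M^5DS$.

**Theorem 4.3 (Separated classes).** *Suppose that $\|\theta^{(m)}-\theta^{(m')}\|\ge\Delta$ for all $m\ne m'$, where $\Delta\in(0,D]$ is known. A polynomial-time refinement of LCR satisfies, for every $\omega\ge1$,*
$$R_T=\widetilde O\big(\omega\sigma^2S/\Delta+B_\omega\big).$$

With $\omega=M$, the dimension appears only in the perfect-reuse benchmark. With $\omega=1$ in the Gaussian model, each change costs $\widetilde O(\sigma^2/\Delta)$. Up to logarithms, this matches the scalar lower bound of Gafni et al. (2026a).

**Proof sketch.** The full proofs are in Appendix A.

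**Step 1: Screening.** The score $\widehat G_s$ estimates $G_s(x_e)$ up to a multiplicative factor. A screened pair therefore has squared feature norm at most $\rho_s^2M^3$, although its features have up to $M^6$ coordinates. This bound is small enough that $M^5$ eigenvectors retain every frequently occurring direction.

**Step 2: Amplification.** A large displacement in a retained direction grows geometrically with the level. After $h$ levels, it exceeds the acceptance threshold. Hence few accepted pairs are displaced in any one direction.

**Step 3: Counting.** Accuracy $\epsilon$ needs blocks of length $\widetilde O(\sigma^2/\epsilon^2)$. By (2), each class waits for about $S/M$ blocks, plus lower-order terms. Summing over classes gives a polylogarithmic number of blocks per change.

### 4.2 Lower bound

Both results below concern the Gaussian model with $\mathcal W$ the centered ball of diameter $\sigma$. The proofs are in Appendix B.

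**Theorem 4.4 (Minimax lower bound).** *If $2\le M\le S+1\le T$ and $Md\le T$, then every policy has worst-case regret $\Omega(\sigma\sqrt{T(S+Md)})$.*

**Proposition 4.5 (Reduction from clustering).** *Let $\Gamma>0$, and let $T/S$ be an integer that is at least $4\Gamma$. Suppose that a polynomial-time policy has worst-case regret at most $\eta\sigma\sqrt{TS\Gamma}$. Let $y_i\sim\mathcal N(\vartheta_i,I_d)$, $i\le S$, be independent, where the $\vartheta_i$ take at most $M$ values and $\|\vartheta_i\|^2\le\Gamma$. Then, in time polynomial in $T$ and $d$, one can compute estimates with*
$$\frac1S\sum_{i=1}^S\mathbb E\|\widehat\vartheta_i-\vartheta_i\|\le\eta\sqrt\Gamma.$$

Suppose that distinct centers are at least $\sqrt\Gamma$ apart. Thresholding $\|\widehat\vartheta_i-\widehat\vartheta_j\|$ at $\sqrt\Gamma/2$ then identifies the clusters exactly on all but an expected $4\eta$ fraction of the points.

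For $S\ge M^2$, efficient clustering is conjectured to be impossible when $\Gamma$ is well below the spectral threshold $M\sqrt{d/S}$ (Lesieur et al., 2016). Even, Giraud and Verzelen (2024, 2025) give low-degree evidence for this conjecture. Where the term $\sigma\sqrt{TM\sqrt{dS}}$ dominates Theorem 4.1, a polynomial improvement would contradict it.

### 4.3 Discussion and extensions

Optimality for $d<S<M^2d$ rests on the clustering conjecture. Unconditionally, in the range of Corollary 4.2, the upper and lower bounds differ by at most $\widetilde O(M^{1/4})$. We do not determine the optimal rate for $S<M^{16}$, or for non-Gaussian noise with $S>T/M^{10}$.

The exponents are not optimized, and LCR is not a practical implementation. Theorem 4.3 uses a known separation, which ECR does not need. Finally, the tail bound in Lemma A.5 can also be integrated to bound other powers of the tracking error.

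## 5 Conclusions

A polynomial-time learner can pool short, unlabeled segments even when some of its blocks are contaminated and some classes are rare. Once the classes have recurred often enough, neither their dimension nor their number affects the leading tracking cost. It remains open whether the contamination term $M^{10}S^2/T$ can be removed for general noise, and whether strong convexity is needed.

## Appendix A. Proof of the upper bounds

### A.1 Proof outline

Sections A.2 and A.3 analyze the test and Decode in the view model. Section A.4 verifies that model for the stream and bounds the dictionary error. Section A.5 counts inaccurate rounds and proves Theorem 4.1. Section A.6 proves Theorem 4.3.

We analyze the runs whose guess lies in $[M,2M)$. Adding unused classes lets us take that guess to be $M$, at a constant cost in the bounds. Matrix norms are operator norms unless marked otherwise, and $\lambda_j$ denotes the $j$th largest eigenvalue.

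### A.2 Compatibility guarantees

We prove Proposition 3.2. Let $U$ be a view of $e=\{i,j\}$, and put $\zeta_e=\zeta_i+\zeta_j$. The covariance of $U$ is at most $I/2$, and $\|\mathbb EU-x_e\|\le\zeta_e\le1/2$. Hence
$$\mathbb E(U-x_e)(U-x_e)^\top\preceq I,\qquad(\mathbb EU)(\mathbb EU)^\top\preceq\mathbb EUU^\top\preceq2Q(x_e).\tag{4}$$
Kronecker products preserve the order of positive semidefinite matrices. Thus, if $y_ky_k^\top\preceq a_kQ(x)$ for each $k$, then
$$\|\psi_s(y_1,\dots,y_s)\|^2\le\Big(\prod_ka_k\Big)\|F_s(x)\|\le\Big(\prod_ka_k\Big)\sqrt{G_s(x)}.\tag{5}$$

**Step 1 - Multiplicative concentration of the score**

Condition on the earlier levels, which fix $A_s$. Fix all arguments of $G_s$ except one, called $y$. Then $G_s$ is a linear function of $Q(y)$ that is nonnegative on positive semidefinite matrices. It therefore equals
$$\phi(y)=\operatorname{tr}W+y^\top Wy$$
for some $W\succeq0$. Also $\operatorname{tr}W=\phi(0)>0$, because $F_s\succeq I$. For any $y$ and $y'$,
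$$\frac{\phi(y)}{\phi(y')}\le2+\frac{2(y-y')^\top W(y-y')}{\operatorname{tr}W}.$$
By (4), $\mathbb E\phi(U)\le4\phi(x_e)$ and $\mathbb E[1/\phi(U)]\le4/\phi(x_e)$.

Let $\widetilde G$ be one evaluation of $G_s$ on fresh views. Integrating out its $2s$ arguments in turn gives
$$\mathbb E\big[\widetilde G/G_s(x_e)\big]\le16^s,\qquad\mathbb E\big[G_s(x_e)/\widetilde G\big]\le16^s.$$
By Markov's inequality, $\widetilde G$ is within a factor $\rho_s$ of $G_s(x_e)$ with probability at least $3/4$. By Hoeffding's inequality, the median fails to be within this factor with probability at most $e^{-r/8}$.

Let $\mathcal G_s$ be the event that no pair fails at level $s$, and put $\mathcal G=\bigcap_s\mathcal G_s$. Then
$$\mathbb P(\mathcal G^c)\le hT^2e^{-r/8}\le1/(400L).$$

Define
$$\mathcal E=\{e:G_s(x_e)\le\rho_s^2M^6\text{ for all }s\le h\}.$$
Given the learned matrices, membership in $\mathcal E$ depends only on $\pm x_e$. Since $G_s(0)$ is the number of rows of $A_s$, on $\mathcal G$ we have
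$$\{e:x_e=0\}\subseteq\{\text{compatible pairs}\}\subseteq\mathcal E\subseteq\mathcal T_s\qquad\text{for every }s.\tag{6}$$
This proves acceptance. Moreover, on $\mathcal G_s$, every $e\in\mathcal T_s$ satisfies
$$\sqrt{G_s(x_e)}\le\rho_s^2M^3,\qquad\operatorname{tr}F_s(x_e)\le M^3\sqrt{G_s(x_e)}\le\rho_s^2M^6.\tag{7}$$

**Step 2 - Loss from compression**

Put $H_s=\sum_{e\in\mathcal T_s}\psi_s(x_e)\psi_s(x_e)^\top$ and
$$\tau_s=\lambda_{M^5+1}(H_s)+2\|\widehat H_s-H_s\|,$$
where a nonexistent eigenvalue is taken to be zero. By Weyl's inequality,
$$z^\top H_sz\le\tau_s\qquad\text{whenever }\Pi_sz=0\text{ and }\|z\|\le1.\tag{8}$$

**Lemma A.1.** $\mathbb E[\tau_s\mathbf 1_{\mathcal G_s}]\le Cs\,512^s\,|V|\,\Lambda$.

*Proof.* Condition on everything that precedes the training step of level $s$, and assume $\mathcal G_s$. We bound three quantities.

*Eigenvalue.* Pairs of pure blocks contribute to $H_s$ a matrix of rank at most $\binom M2\le M^5/2$. There are at most $S|V|$ other pairs. By (5) and (7), they contribute a positive semidefinite matrix of trace at most $S|V|\rho_s^2M^3$. Hence
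$$\lambda_{M^5+1}(H_s)\le2\rho_s^2|V|S/M^2.$$

*Bias.* By independence, $\mathbb E\Psi_e\Psi_e'^\top$ is obtained by replacing each view with its mean. Replace these $2s$ means with $x_e$ one at a time. Each resulting difference has one argument of norm at most $\zeta_e$. By (4), (5) and (7), its norm is at most $\zeta_e2^s\rho_s^2M^3$. Since $\sum_e\zeta_e\le|V|Z$,
$$\|\mathbb E\widehat H_s-H_s\|\le2s\,2^s\rho_s^2M^3|V|Z.$$

*Fluctuation.* By (4) and (7),
$$\mathbb E\|\Psi_e\|^2\le2^s\operatorname{tr}F_s(x_e)\le2^s\rho_s^2M^6,$$
and the same holds for $\Psi'_e$. Thus $\mathbb E\|\Psi_e\Psi_e'^\top\|_{\rm F}^2\le(2^s\rho_s^2M^6)^2$. Disjoint pairs give independent terms, and at most $|V|^3$ ordered couples of pairs intersect. Therefore
$$\mathbb E\|\widehat H_s-\mathbb E\widehat H_s\|_{\rm F}\le2^s\rho_s^2M^6|V|^{3/2}.$$

The lemma follows because $\rho_s^2=64\cdot256^s$. ∎

**Step 3 - Amplification**

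Work on $\mathcal G$. Fix a unit vector $v$, and put $z_s=(I-\Pi_s^\top\Pi_s)\psi_s(v)$. Then $\Pi_sz_s=0$ and $\|z_s\|\le1$. For $e\in\mathcal E$, define
$$a=\langle v,x_e\rangle,\qquad y_s=\langle\Pi_s\psi_s(v),\Pi_s\psi_s(x_e)\rangle,\qquad\delta_s=\langle z_s,\psi_s(x_e)\rangle,$$
with $y_0=1$. The construction gives $\langle\psi_s(v),\psi_s(x_e)\rangle=ay_{s-1}$, so
$$y_s=ay_{s-1}-\delta_s.$$

Suppose that $|a|\ge64$. Unrolling the recursion gives
$$1=y_ha^{-h}+\sum_{s\le h}\delta_sa^{-s}.$$
By (5) and the choice of $h$,
$$|y_h|\le G_h(x_e)^{1/4}\le\sqrt8\,4^hM^{3/2}\le64^h/2.$$
It follows that $|a|\le128\sum_s|\delta_s|64^{-s}$. By Cauchy–Schwarz,
$$a^2\le128^2\sum_s\delta_s^2\,2048^{-s}.$$
Sum this over $e\in\mathcal E$. By (6) and (8), the sum of $\delta_s^2$ over these pairs is at most $\tau_s$. Since $v$ was arbitrary,
$$\Xi:=\sup_{\|v\|=1}\sum_{e\in\mathcal E}\langle v,x_e\rangle^2\,\mathbf 1\{|\langle v,x_e\rangle|\ge64\}\le C\sum_s\tau_s\,2048^{-s}.$$
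Lemma A.1 gives $\mathbb E[\Xi\mathbf 1_{\mathcal G}]\le C|V|\Lambda$. Thus, with probability at least $1-1/(200L)$, the event $\mathcal G$ holds and $\Xi\le CL|V|\Lambda$.

**Step 4 - Bias of a compatibility set**

Let $i$ be as in part (ii). Let $v$ be a unit vector in the direction of $\sum_{j\in\mathcal C_i}(\nu_j-\nu_i)$, and put $a_j=\langle v,\nu_j-\nu_i\rangle$.

Suppose that $j\in\mathcal C_i$ and $a_j\ge64$. Then $\{i,j\}\in\mathcal E$ by (6). Hence $\{i',j\}\in\mathcal E$ for each of the $k$ pure blocks $i'$ in the class of $i$. As $i'$ and $j$ vary, these pairs are distinct, because $\nu_j\ne\nu_i$. Therefore
$$\sum_{j\in\mathcal C_i}a_j\le64|\mathcal C_i|+\sum_{j\in\mathcal C_i}a_j^2\,\mathbf 1\{a_j\ge64\}\le64|\mathcal C_i|+\Xi/k.$$
This proves Proposition 3.2. ∎

### A.3 Recovery of rare classes

We prove Proposition 3.3.

**Step 1 - Dimension reduction**

**Lemma A.2.** *With probability at least $0.99$,*
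$$\|g_m-P^\top Pg_m\|^2\le C(\sqrt{dn}+d+Z)/k.$$

*Proof.* The claim is trivial if $d\le M$, so assume $p=M<d$. Write the $n\times d$ matrices of first and second views as $\mathbf M_1+\mathbf N_1$ and $\mathbf M_2+\mathbf N_2$, where $\mathbf M_1$ and $\mathbf M_2$ are their means. Let $\mathbf P_j$ project onto the column space of $\mathbf M_j$.

Fix unit vectors $u$ and $v$ of the appropriate dimensions. The variable $u^\top\mathbf N_1^\top\mathbf N_2v$ is a sum of $n$ independent, centered, sub-exponential variables. The variable $u^\top\mathbf N_jv$ is sub-Gaussian with proxy $1/4$. Apply Bernstein's inequality and the sub-Gaussian tail bound on $1/4$-nets of the relevant unit spheres, each of size at most $9^d$. With probability at least $0.99$,
$$\max\big\{\|\mathbf N_1^\top\mathbf N_2\|,\ \|\mathbf P_1\mathbf N_2\|^2,\ \|\mathbf P_2\mathbf N_1\|^2\big\}\le\eta:=C(\sqrt{dn}+d).$$

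Let $H$ be the symmetric matrix that defines $P$. If a unit vector $v$ is orthogonal to $g_1,\dots,g_M$, then $v^\top Hv\le\eta$. By Courant–Fischer, $\lambda_{M+1}(H)\le\eta$.

Now take a unit vector $v$ with $Pv=0$, and put $a_j=\|\mathbf M_jv\|$. We have $\|(\mathbf M_1-\mathbf M_2)v\|^2\le4\sum_i\zeta_i^2\le Z$. Therefore
$$\eta\ge v^\top Hv\ge\frac{a_1^2+a_2^2-Z}2-(a_1+a_2)\sqrt\eta-\eta\ge\frac{a_1^2+a_2^2}4-\frac Z2-3\eta.$$
Since $a_j^2\ge k\langle v,g_m\rangle^2$, this gives $k\langle v,g_m\rangle^2\le8\eta+Z$. ∎

**Step 2 - Peeling**

Conditionally on $P$ and on the earlier iterations, the fresh projected views satisfy the view model with latent vectors $P\nu_i$. Since $J\le2L$, Proposition 3.2 holds in all iterations with probability at least $0.99$. Work on this event.

Let $V_j$ be the set of blocks in iteration $j$. By acceptance, a class with at least $|V_j|/(4M)$ pure blocks in $V_j$ loses all of them in that iteration. Thus
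$$|V_{j+1}|\le|V_j|/4+S,\qquad\text{and so}\qquad|V_J|\le1+4S/3\le4Mk.$$
Hence some pure block of class $m$ is heavy in some iteration.

Consider the first such iteration $j$ and the first such block $i$. All $k$ pure blocks of the class are still present, so $|\mathcal C_i|\ge\max\{k,|V_j|/(4M)\}$. By Proposition 3.2 and (2), the average projected latent vector over $\mathcal C_i$ is within
$$64+CLM\Lambda/k\le65$$
of $Pg_m$.

The fresh average has a mean within $1/4$ of that vector. Its total variance is at most $p/(4k)\le1/4$, so it is within $5$ of its mean with probability at least $0.99$. Combining these bounds with Lemma A.2 and $Z\le k$ proves Proposition 3.3. ∎

### A.4 Accuracy of the dictionary

Define $\operatorname{err}_m(w)=\sqrt{2(f_m(w)-f_m(\theta^{(m)}))}$. On $\mathcal W$,
$$\|w-\theta^{(m)}\|\le\operatorname{err}_m(w)\le\sqrt\kappa D\le\sigma.$$
Every list used by LCR has $O(L^2T^2)$ elements.

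**Lemma A.3 (Selection).** *Suppose that such a list is independent of the observations given to Select, and that the last $a\ge1$ observations have class $m$. With probability at least $1-e^{-CL}$, the selected point $\widehat w$ satisfies*
$$\operatorname{err}_m(\widehat w)\le\min_{w\text{ in the list}}\operatorname{err}_m(w)+4\beta_a.$$

*Proof.* For an observation of class $m$,
$$\ell(w,X_t)-\ell(w',X_t)-f_m(w)+f_m(w')=\int_0^1\big\langle\xi_t(w'+u(w-w')),\,w-w'\big\rangle\,du.$$
By Jensen's inequality, this variable is sub-Gaussian with proxy $\sigma^2\|w-w'\|^2$. Take a union bound over $w$, $w'$ and $j\le a$. With the stated probability, every average over the last $j$ observations is at most $\beta_j\|w-w'\|$ in absolute value.

On this event, the minimizer $w^*$ of $f_m$ in the list survives $a$ observations. Hence so does $\widehat w$, and
$$\frac{\operatorname{err}_m(\widehat w)^2-\operatorname{err}_m(w^*)^2}2\le2\beta_a\|\widehat w-w^*\|\le2\beta_a\big(\operatorname{err}_m(\widehat w)+\operatorname{err}_m(w^*)\big).$$
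This gives the claim. ∎

Call a block of the stream pure if its class is constant. At each scale, at most $S$ blocks are not pure. Put $Z_b=\kappa DS/(\sigma\sqrt b)$, or $Z_b=0$ for the Gaussian variant.

**Lemma A.4 (Learning).** *Run Learn on $n$ blocks of scale $b$. Suppose that class $m$ has $k$ pure blocks, where $k$ satisfies (2) with $Z=Z_b$. With probability at least $1-e^{-CL}$, the final list contains a point with $\operatorname{err}_m\le C\kappa u_b\chi$.*

*Proof.* Fix a stage and condition on the earlier ones. Let $w$ minimize $f_m$ over the current list.

**Step 1 - Verifying the view model.** Fix one of the first $r$ parts. Put $g_{m'}=\nabla f_{m'}(w)/u_b$ for each class $m'$. Let $\nu_i$ be the average of $g_{c_t}$ over this part of block $i$.

Given the shifts, the views are independent, with proxy $\sigma^2/(bu_b^2)\le1/4$. Their means lie in the span of the $g_{m'}$. The vector $bu_b(\mathbb E[Y_{i,j}\mid\text{shifts}]-\nu_i)$ is a sum of $b$ independent centered vectors, one for each slot. Each has norm at most $2\kappa D\le2\sigma$, and it vanishes if its slot contains no change. At most $S$ slots contain a change, so
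$$Z\le2\kappa DS/(bu_b)\le Z_b.$$

We use the following inequality (Pinelis, 1994, Theorem 3.5). A sum of $b$ independent centered Euclidean vectors, each of norm at most $a$, has norm at least $x$ with probability at most $2e^{-x^2/(2ba^2)}$. Take $x=bu_b/4$ and a union bound over the at most $T$ views. Then all $\zeta_i$ are at most $1/4$ with probability at least $0.9$. For the Gaussian variant, (3) gives the view model directly.

By Proposition 3.3, this part yields an estimate $\widehat g$, equal to $u_b$ times an output of Decode, with
$$\varepsilon:=\|\widehat g-\nabla f_m(w)\|\le Cu_b\chi$$
with probability at least $1/2$. The $r$ parts are independent, so all of them fail with probability at most $2^{-r}$.

**Step 2 - One gradient step.** The candidate $w^+=\operatorname{Proj}_{\mathcal W}(w-\widehat g/(2\kappa))$ minimizes $\langle\widehat g,u-w\rangle+\kappa\|u-w\|^2$ over $u\in\mathcal W$. By smoothness and Young's inequality, for every $u\in\mathcal W$,
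$$\begin{aligned}
f_m(w^+)&\le f_m(w)+\langle\widehat g,w^+-w\rangle+\kappa\|w^+-w\|^2+\frac{\varepsilon^2}{2\kappa}\\
&\le f_m(w)+\langle\nabla f_m(w),u-w\rangle+\frac{3\kappa}2\|u-w\|^2+\frac{\varepsilon^2}\kappa.
\end{aligned}$$
Choose $u=w+(\theta^{(m)}-w)/(3\kappa)$. Strong convexity gives
$$\operatorname{err}_m(w^+)^2\le\Big(1-\frac1{3\kappa}\Big)\operatorname{err}_m(w)^2+2\varepsilon^2.$$

**Step 3 - Iteration.** The last parts of the stage are independent of the candidates. Apply Lemma A.3 to one pure block of class $m$. The new list contains a point whose error is at most
$$\Big(1-\frac1{6\kappa}\Big)\operatorname{err}_m(w)+Cu_b\chi.$$
After $\lceil6\kappa L\rceil$ stages, the error is at most $e^{-L}\sigma+C\kappa u_b\chi$. Since $e^{-L}\sigma\le u_b$, a union bound over the stages completes the proof. ∎

### A.5 Combining the bounds

Let $N(\epsilon)$ be the number of rounds with $\|\widehat\mu_t-\mu_t\|>\epsilon$.

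**Lemma A.5 (Tail bound).** *With probability at least $1-1/T$, for all $\epsilon\in(0,D]$ and all $\omega\ge1$,*
$$N(\epsilon)=\widetilde O\Big(\frac{\omega\sigma^2S}{\epsilon^2}+\frac{B_\omega}\epsilon\Big).$$

*Proof.* The dictionary is independent of the decision stream. By a union bound, the conclusions of Lemmas A.3 and A.4 hold for all predictions, analyzed runs and classes with probability at least $1-1/T$. Work on this event.

Let $b$ be the least power of two above $C\kappa^2L\omega\sigma^2/\epsilon^2$. If $b>T$, the claim follows from $N(\epsilon)\le T$. Otherwise, put
$$k_b=\Big\lceil CL\Big(\frac SM+M^7\sqrt{T/b}+M^4Z_b\Big)+\frac{\sqrt{dT/b}+d}\omega\Big\rceil.$$
Suppose that class $m$ has at least $k_b$ completed pure blocks at scale $b$. Since $n\le T/b$, Lemma A.4 gives a dictionary point with
$$\operatorname{err}_m\le C\kappa u_b(1+\sqrt\omega)\le\epsilon/2.$$

Cut the horizon into windows of length $3T_b$, one for each block. At most $S$ windows contain a change. For each class, discard also its first $k_b$ change-free windows. In every remaining round, the dictionary contains a point with $\operatorname{err}_{c_t}\le\epsilon/2$.

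By Lemma A.3, the prediction in such a round has error at most $\epsilon$, unless the round is among the first $CL\sigma^2/\epsilon^2$ of its segment. Hence
$$N(\epsilon)\le3T_b(S+Mk_b)+CL(S+1)\sigma^2/\epsilon^2.$$
Substituting $T_b=\widetilde O(b)$ and the value of $b$ gives
$$N(\epsilon)=\widetilde O\Big(\frac{\sigma^2(\omega S+Md)}{\epsilon^2}+\frac{\sigma M\sqrt{dT/\omega}+\sqrt\omega\,(\sigma M^8\sqrt T+M^5DS)}\epsilon\Big).$$
The term $M^5DS$ is absent when $Z_b=0$. Finally, use $N(\epsilon)\le T$ and
$$\min\{T,x+y\}\le\sqrt{Tx}+y\tag{9}$$
with $x=\sigma^2Md/\epsilon^2$. ∎

*Proof of Theorem 4.1.* Applying (9) once more gives
$$N(\epsilon)=\widetilde O\big((\sigma\sqrt{\omega ST}+B_\omega)/\epsilon\big).$$
The cumulative error equals $\int_0^DN(\epsilon)\,d\epsilon$. The range $\epsilon\le D/T$ contributes at most $D$, and so does the failure event in expectation. Since $D\le\sigma$,
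$$R_T=\widetilde O\big(\sigma\sqrt{\omega ST}+B_\omega\big)=\widetilde O\Big(\sigma\sqrt{T(\omega\bar S+Md+M^2d/\omega)}\Big).$$
Take $\omega=\max\{1,M\sqrt{d/\bar S}\}$. ∎

Corollary 4.2 follows because $\bar S\le3S$ in its range.

### A.6 Separated classes

**Step 1 - The refinement**

Let $w_j$ be the prediction of LCR for triple $j$, and put
$$\mathcal U_j=\{i<j:\|w_i-w_j\|\le\Delta/4\}.$$
Starting from $w_j$, run projected stochastic gradient descent once over the estimation observations $X_{3i}$, $i\in\mathcal U_j$. The $k$th step size is $\alpha_k=1/(k+\kappa)$. Predict the projection of the last iterate onto the ball of radius $\Delta/8$ around $w_j$. This point lies in $\mathcal W$ by convexity.

Triples that contain a change cost at most $3DS\le3\sigma^2S/\Delta$ in total. It therefore suffices to bound the errors at the rounds $3j$.

Condition on all the $w_j$, which are independent of the estimation stream. Put $e_j=\|w_j-\mu_{3j}\|$. Call $j$ *good* if $e_j\le\Delta/8$ and *bad* otherwise. Let $\mathcal B=\sum_{j\text{ bad}}e_j$. The bad triples contribute at most $2\mathcal B$.

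**Step 2 - Error in a good triple**

Fix a good $j$, and write $\theta=\mu_{3j}$ and $n_j=|\mathcal U_j|$. The final projection cannot increase the distance to $\theta$. If $i\in\mathcal U_j$ has a different class, then
$$\Delta\le\|\mu_{3i}-\theta\|\le e_i+3\Delta/8.$$
Such an $i$ is bad, and $\|\mu_{3i}-\theta\|\le2e_i$.

Let $x_k$ be the iterates, and let $y_k$ be the iterates obtained with noiseless gradients. The map $w\mapsto w-\alpha_k\nabla f_m(w)$ is $(1-\alpha_k)$-Lipschitz on $\mathcal W$ for every $m$. If step $k$ uses triple $i$, then
$$\begin{aligned}
\|y_k-\theta\|&\le(1-\alpha_k)\|y_{k-1}-\theta\|+\alpha_k\kappa\|\mu_{3i}-\theta\|,\\
\mathbb E\|x_k-y_k\|^2&\le(1-\alpha_k)^2\,\mathbb E\|x_{k-1}-y_{k-1}\|^2+\alpha_k^2d\sigma^2.
\end{aligned}$$
Multiply these inequalities by $k+\kappa$ and $(k+\kappa)^2$, respectively, and telescope. The expected error in triple $j$ is at most
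$$\frac{\kappa\Delta+2\kappa\sum_{i\in\mathcal U_j,\ i\text{ bad}}e_i}{n_j+1}+\sigma\sqrt{\frac d{n_j+1}}.$$

**Step 3 - Summation**

If $j$ is the $k$th good triple of its class, then $n_j\ge k-1$. A given $i$ belongs to $\mathcal U_j$ for good triples $j$ of at most one class, because $w_i$ must lie within $3\Delta/8$ of that class's parameter. The good triples therefore contribute at most
$$C\kappa L(M\Delta+\mathcal B)+C\sigma\sqrt{MdT},$$
and $M\Delta\le\sigma\sqrt{MT}$.

We may assume $\Delta\ge\sigma/T$, since otherwise $R_T\le DT\le\sigma^2/\Delta$. On the event of Lemma A.5,
$$\mathcal B\le\frac\Delta8N(\Delta/8)+\int_{\Delta/8}^DN(\epsilon)\,d\epsilon=\widetilde O\big(\omega\sigma^2S/\Delta+B_\omega\big).$$
The failure event adds at most $D$ to the regret. This proves Theorem 4.3. ∎

## Appendix B. Proof of the lower bounds

### B.1 Statistical cost

We prove Theorem 4.4 by Assouad's method. Let $(n,d')$ be either $(S+1,1)$ or $(M,d)$. Use $n$ segments of length $\tau=\lfloor T/n\rfloor$, and extend the last one to the horizon.

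In each segment, the first $d'$ coordinates of the mean are independent uniform signs times $\delta=\sigma/(4\sqrt\tau)$. The other coordinates are zero. In both cases there are at most $M$ values and at most $S$ changes. The means lie in $\mathcal W$ because $d'\le\tau$.

Fix one of the first $n\tau$ rounds and one of the first $d'$ coordinates. Condition on all signs except the one governing this coordinate in the current segment. The two possible laws of the past have KL divergence at most $2\tau\delta^2/\sigma^2=1/8$. By Pinsker's inequality, their total variation distance is at most $1/4$.

Since $|x-\delta|+|x+\delta|\ge2\delta$ for every $x$, the expected absolute error in this coordinate is at least $3\delta/4$. By Cauchy–Schwarz, the expected Euclidean error in the round is at least $3\delta\sqrt{d'}/4$. Summing over rounds gives
$$R_T\ge\frac3{16}\,\sigma n\sqrt{\tau d'}=\Omega\big(\sigma\sqrt{nd'T}\big)$$
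for some choice of signs. The larger of the two cases proves the theorem. ∎

### B.2 Computational cost

We prove Proposition 4.5. Put $\tau=T/S$ and $\theta_i=\sigma\vartheta_i/\sqrt\tau$. Then $\|\theta_i\|\le\sigma/2$, and
$$\sigma y_i/\sqrt\tau\sim\mathcal N(\theta_i,\sigma^2I/\tau).$$
Apply (3) with $q=\tau$ and $b=1$. This turns each $y_i$ into $\tau$ independent $\mathcal N(\theta_i,\sigma^2I)$ observations. Their concatenation is a Gaussian environment with at most $M$ classes and fewer than $S$ changes.

Run the policy on this stream. Let $\widehat\vartheta_i$ be $\sqrt\tau/\sigma$ times its average prediction in segment $i$. By convexity of the norm,
$$\sigma\sqrt\tau\sum_{i=1}^S\mathbb E\|\widehat\vartheta_i-\vartheta_i\|\le R_T\le\eta\sigma S\sqrt{\tau\Gamma}.$$
Dividing by $\sigma S\sqrt\tau$ completes the proof. ∎
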